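# Substitution or Dependence? Nonparametric Identification of Random Functions of Several Unobservables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $Y=s(X+\varepsilon)$, in which one outcome depends on $K$ unobservable random terms. The nondecreasing function $s$ and the joint distribution of $\varepsilon$ are unknown, and $X$ is independent of $\varepsilon$ and has full support. If $s$ is a production function of log inputs, $\varepsilon$ is a vector of factor-augmenting shocks. We assume that each level of output requires a minimum amount of every input.

When the shocks are known to be mutually independent, the model is always identified up to location. Our main result leaves their dependence unrestricted. If $K=2$ and the isoquants approach an asymptote at an integrable rate, the model is identified up to location, for every distribution of $\varepsilon$, if and only if the isoquants are not all translates of one another. No smoothness, convexity, moment or completeness condition is needed. In contrast, any two constant returns technologies with two essential inputs are observationally equivalent. For arbitrary $K$, we give a sufficient condition for identification among smooth functions with convex contour sets, when $\varepsilon$ has $K$ moments. We also present a minimum distance estimator and conditions for its consistency.

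**Keywords:** nonparametric identification, nonadditive random terms, dependent unobservables, factor-augmenting shocks, homotheticity

## 1. Introduction

Economic models often attach a separate unobservable to each of several observable variables. A firm has one efficiency level for capital and another for labor. A household has one equivalence scale for each good. The researcher, however, frequently observes only one outcome, such as output or expenditure. Two features of the model then compete to explain how the observable variables interact in the distribution of that outcome. One is the substitutability of the arguments of the function. The other is the statistical dependence among the unobservables.

Matzkin (2001) shows how to identify a nonadditive random function of one unobservable. In her third specification, the unobservable enters an unknown function through its difference with a regressor. She then turns to several unobservables, each paired with its own regressor, and makes two further assumptions. The function that aggregates the pairs is known, and the unobservables are mutually independent. The first assumption fixes substitutability and the second fixes dependence. Without the second, her argument recovers only the marginal distributions.

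In this paper, we ask whether the data can tell substitution from dependence when neither is fixed. We use the vector version of her third specification, $Y=s(X+\varepsilon)$. We assume that $X$ is independent of $\varepsilon$ and has full support, that $s$ is nondecreasing, and that the upper contour sets of $s$ are bounded below. For a production function, the last condition says that every input is essential. A change of sign covers the opposite case, in which any one input suffices.

We first show that either feature can be recovered when the other is given. We then consider two unobservables with neither feature given, and characterize the observationally equivalent functions, as Matzkin's Lemma 1 does for one unobservable. Under an integrability condition on one tail of the isoquants, there are only two possibilities.

* If two isoquants are not translates of each other, then $s$ and the distribution of $\varepsilon$ are identified up to location. This holds against all nondecreasing functions and all distributions.
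* If all the isoquants are translates of one curve, that curve can be replaced by any other that is bounded below, and the resulting function is observationally equivalent to $s$.

For smooth technologies, the first case occurs when the elasticity of substitution, at given factor shares, varies with output. The second case includes every homothetic technology in our class. Homogeneity restrictions, which are a source of identification with one unobservable, thus lead here to the case in which identification fails.

For any number of unobservables, we give conditions that identify the bivariate marginal distributions. Within a class of smooth functions, we also give a curvature condition that identifies the whole model. These conditions are only sufficient. We do not have a complete characterization for $K\ge3$.

The closest earlier work is Lewbel and Pendakur (2017), who study the multiplicative form of our model under the name of generalized random coefficients. They give conditions that identify the joint distribution of the coefficients when the function is known, or is unknown and additive. Lewbel (2016) considers parametric functions, and Lewbel and Pendakur (2012) give sufficient conditions for an unknown nonadditive function. Our preliminary Theorem 1 is close to these results. We know of no earlier necessary and sufficient condition for the case in which both the function and the dependence are unknown. Heckman and Honoré (1989) use regressors to identify dependence when the aggregator is known to be the minimum. Matzkin (2008) and Berry and Haile (2018) use as many outcomes as there are unobservables. Schennach (2013), who treats $\varepsilon$ as a Berkson error and allows noise in the outcome, uses an instrument and a one-to-one function.

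Our negative result is a cross-sectional counterpart of the impossibility theorem of Diamond, McFadden and Rodriguez (1978), which concerns a single time series. That heterogeneity can imitate substitution is known from parametric examples in Houthakker (1955), Jones (2005) and Growiec (2008).

The proofs borrow three ideas. Eliminating a common unknown kernel from two convolutions is the cross-relation method of blind deconvolution (Xu, Liu, Tong and Kailath (1995)). Comparing planar sets through their horizontal and vertical sections goes back to Lorentz (1949). Reading curvature from the convolution of two convex sets is familiar from the covariogram problem. Bianchi (2009, 2016) studies when that convolution determines a pair of convex polygons or of smooth planar convex bodies. The sets in our main theorem are unbounded and need not be convex.

The paper proceeds as follows. Section 2 presents the model. Section 3 treats two unobservables, and Section 4 treats any number. Section 5 presents the estimator, and Section 6 summarizes. Most proofs are in Appendix A. Appendix B contains a standard cancellation lemma.

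## 2. The Model

We consider the model

$$Y=s(X+\varepsilon),\tag{2.1}$$

where $Y\in R$ and $X\in R^K$ are observable, $K\ge2$, and $\varepsilon\in R^K$ is unobservable, with distribution $F$. Let $\Gamma$ denote the set of all distributions on $R^K$. Let $M_0$ denote the set of nonconstant, nondecreasing, upper semicontinuous functions $s:R^K\to R$. Discontinuities are allowed, so $Y$ may be discrete.

For $s\in M_0$, let $S_y=\{z:s(z)\ge y\}$. We call $y$ a *level* of $s$ if $S_y$ is neither empty nor all of $R^K$. We maintain two assumptions.

**Assumption I.1:** $\varepsilon$ is independent of $X$, and the support of $X$ is $R^K$.

**Assumption I.2:** $s\in M_0$, and $S_y$ is bounded below for every level $y$.

Let $M$ denote the set of functions that satisfy Assumption I.2. When $X$ is a vector of log inputs, $M$ contains the Leontief function and the CES functions with elasticity of substitution less than one.

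The results apply equally when $-s(-z)$ satisfies our assumptions, since we can change the signs of $Y$, $X$ and $\varepsilon$. This covers CES functions with elasticity greater than one. Assumption I.2 also holds in this form for

$$Y=r(W_1\eta_1,\dots,W_K\eta_K),\qquad W_k=e^{X_k},\quad \eta_k=e^{\varepsilon_k},$$

whenever $r$ is continuous and nondecreasing on $R_+^K$ and unbounded along each axis. This is model (4.1) of Matzkin (2001), with the multiplicative components of her example and with $r$ unknown.

For any $c\in R^K$, the function $s(\cdot-c)$ and the distribution of $\varepsilon+c$ generate the same data as $(s,F)$. We call this pair a *translate* of $(s,F)$.

**Definition:** *The pair $(s,F)$ is identified up to location in a set of pairs if every member of the set that generates the same distribution of $(Y,X)$ is a translate of $(s,F)$.*

**Definition:** *The functions $s$ and $\tilde s$ are observationally equivalent if $(s,F)$ and $(\tilde s,\tilde F)$ generate the same distribution of $(Y,X)$ for some $F,\tilde F\in\Gamma$.*

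A set $S$ is *increasing* if $z\in S$ and $z'\ge z$ imply $z'\in S$. It is *admissible* if it is nonempty, closed, increasing and bounded below. Two admissible sets that agree almost everywhere are equal: if $z$ belongs to only one of them, so does a small cube above $z$.

The *corner* $b(S)$ of an admissible set has coordinates $b_k(S)=\inf\{z_k:z\in S\}$. Its *shape* is $S-b(S)$. Two admissible sets are translates if and only if they have the same shape. We write $b(y)$ for $b(S_y)$ and $\mathbf 1$ for $(1,\dots,1)$. A tilde marks the objects that belong to an alternative pair $(\tilde s,\tilde F)$.

Let $\mu$ denote the distribution of $-\varepsilon$. A version of $\Pr(Y\ge y\mid X=x)$ is

$$G_y(x)=\Pr(x+\varepsilon\in S_y)=(1_{S_y}*\mu)(x).$$

This function is continuous along decreasing sequences of $x$, so it is determined by its values on a dense set. Under Assumption I.1, two pairs in $M_0\times\Gamma$ therefore generate the same data if and only if

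$$1_{S_y}*\mu=1_{\tilde S_y}*\tilde\mu\quad\text{on }R^K,\text{ for all }y.\tag{2.2}$$

The data show each contour set blurred by the same unknown distribution. We begin with what they always determine.

**Lemma 1:** *Suppose that $(s,F)\in M\times\Gamma$ and $(\tilde s,\tilde F)\in M_0\times\Gamma$ satisfy (2.2). Then $\tilde s\in M$, and $s$ and $\tilde s$ have the same levels. Moreover, there is a $c\in R^K$ such that $\tilde b(y)=b(y)+c$ for every level $y$, and $\tilde\varepsilon_k$ is distributed as $\varepsilon_k+c_k$ for every $k$.*

**Proof of Lemma 1:** Choose $a$ so that $F$ and $\tilde F$ both give probability greater than $1/2$ to $[-a,a]^K$. If $z\in\tilde S_y$, then $G_y(z+a\mathbf 1)=\tilde G_y(z+a\mathbf 1)>1/2$. Hence $z+a\mathbf 1+e\in S_y$ for some $e\in[-a,a]^K$, and so $z+2a\mathbf 1\in S_y$. The same holds with the two pairs interchanged. This proves the first two claims.

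Now let $x_j\to\infty$ for all $j\ne k$. Then $G_y(x)$ increases to the probability that $x_k+\varepsilon_k$ belongs to a half-line with lower endpoint $b_k(y)$. It follows that $\varepsilon_k-b_k(y)$ and $\tilde\varepsilon_k-\tilde b_k(y)$ have the same distribution. No distribution is invariant under a nonzero shift, so $\tilde b_k(y)-b_k(y)$ does not depend on $y$. This completes the proof.

After translating $(\tilde s,\tilde F)$, we may take $c=0$, and we do so in all the proofs of identification. What remains to be determined is the shapes of the contour sets and the dependence among the $\varepsilon_k$. Each of these determines the other.

**Theorem 1:** *In the setting of Lemma 1, with $c=0$, the following are equivalent:*

*(i) $\tilde S_y=S_y$ for some level $y$;*

*(ii) $\tilde F=F$;*

*(iii) $\tilde s=s$.*

*In particular, under Assumptions I.1 and I.2, if the coordinates of $\varepsilon$ are known to be mutually independent, then $(s,F)$ is identified up to location.*

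The proof is given in Appendix A. The characteristic function of $\varepsilon$ is allowed to vanish, even on open sets. Assumption I.2 takes the place of a completeness condition.

## 3. Two Dependent Unobservable Random Terms

Let $K=2$. For an admissible set $S$ and $p>0$, define

$$\varphi_S(p)=\min\{q:(p,q)\in S-b(S)\}.$$

This is the isoquant, measured from its two asymptotes. It is finite, nonnegative and nonincreasing, and it tends to zero as $p\to\infty$. We say that $S$ has an *integrable tail* if $\int_1^\infty\varphi_S(p)\,dp<\infty$.

**Assumption I.3:** For every level $y$, $S_y$ has an integrable tail.

Assumptions I.2 and I.3 both hold for a smooth, strictly increasing technology whose elasticity of substitution $\sigma$ satisfies $0<\sigma\le\bar\sigma<1$ along each isoquant. To see this, let $\kappa$ be the absolute slope of the isoquant in logs, which is the ratio of the factor shares. Then $d\log\kappa=(1-1/\sigma)\,d(z_1-z_2)$, so the isoquant approaches a horizontal and a vertical asymptote exponentially fast.

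### 3.1. Isoquants of different shapes

**Theorem 2:** *Let $K=2$, and suppose that Assumptions I.1–I.3 are satisfied. If $s$ has two levels whose contour sets are not translates of each other, then, for every $F\in\Gamma$, the pair $(s,F)$ is identified up to location in $M_0\times\Gamma$.*

The proof is given in Appendix A. Assumptions I.2 and I.3 restrict only the true function. The distribution $F$ may be discrete, singular or without moments. Two levels suffice, so the theorem applies even to an ordered response with three categories.

The argument starts by eliminating the distributions from (2.2). For any two levels $y_1$ and $y_2$, this gives

$$1_{S_{y_1}}*1_{\tilde S_{y_2}}=1_{S_{y_2}}*1_{\tilde S_{y_1}}.$$

Measure all isoquants from their corners. The equation implies that the vertical gap between the true and the alternative isoquant is the same function at both levels, and likewise for the horizontal gap. An area argument then shows that the gap vanishes wherever the two true isoquants differ. A second use of the equation shows that it vanishes everywhere.

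### 3.2. Isoquants of a single shape

**Theorem 3:** *Let $K=2$, and suppose that Assumptions I.1 and I.2 are satisfied and that the contour sets of $s$ have the same shape at all levels. Then $\tilde s\in M_0$ is observationally equivalent to $s$ if and only if it has the same levels and, for some admissible set $\tilde S$,*

$$\tilde S_y=\tilde S+b(y)\quad\text{for every level }y.\tag{3.1}$$

*The two distributions can be chosen to have smooth, strictly positive densities. Some function $\tilde s$ that satisfies (3.1) is not a translate of $s$.*

The proof is given in Appendix A. If $Y$ is log output, constant returns to scale means that $s(z+t\mathbf 1)=s(z)+t$, so that $S_y=S_0+y\mathbf 1$. Theorems 2 and 3 therefore yield the following.

**Corollary:** *Let $K=2$, and suppose that Assumption I.1 is satisfied.*

*(i) Under Assumptions I.2 and I.3, $(s,F)$ is identified up to location in $M_0\times\Gamma$ for every $F$ if and only if the isoquants of $s$ are not all translates of one another.*

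*(ii) Any two constant returns functions in $M$ are observationally equivalent.*

To interpret (i), consider the smooth technologies described after Assumption I.3, and let $u$ be the share of the first input. Along an isoquant,

$$\frac{d(z_1-z_2)}{du}=-\frac{\sigma}{(1-\sigma)\,u(1-u)}.\tag{3.2}$$

Hence two isoquants are translates exactly when $\sigma$ is the same function of $u$ on both. Nonhomotheticity alone is not enough for identification, because the path $b(y)$ in Theorem 3 may be curved.

The failure in Theorem 3 does not occur at every $F$. A degenerate $\varepsilon$, for instance, reveals $s$ up to location. The next example shows that it does occur at familiar distributions.

**Example:** For any $K$, consider the CES contour sets

$$S_y=\Big\{z:\sum_k e^{-\rho(z_k-b_k(y))}\le1\Big\},\tag{3.3}$$

whose elasticity of substitution is $1/(1+\rho)$. Fix $\rho_0>0$ and let $\rho\ge\rho_0$. We use the variance components of Cardell (1997). Let $T,V_1,\dots,V_K$ be independent, with $T$ standard exponential and $E[e^{-tV_k}]=\exp(-t^{\rho_0/\rho})$. Let $\varepsilon_k=(\log T-\log V_k)/\rho$. Then

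$$G_y(x)=\Pr\Big(T\ge\sum_kV_ke^{-\rho(x_k-b_k(y))}\Big)=\exp\Big(-\sum_ke^{-\rho_0(x_k-b_k(y))}\Big),$$

which does not depend on $\rho$. At $\rho=\rho_0$, all inputs share one shock. The same data are generated by every smaller elasticity, and by a Leontief function with independent shocks.

## 4. Any Number of Dependent Unobservable Random Terms

When $K\ge3$, it is no longer enough that two contour sets have different shapes. Let $s(z)=r(a(z_1,z_2),z_3,\dots,z_K)$, where $a$ is a constant returns CES function. Let $(\varepsilon_1,\varepsilon_2)$ be as in the Example and independent of the other shocks. Whatever $r$ is, the data do not depend on $\rho\ge\rho_0$. We therefore impose conditions on groups of inputs.

For $J\subset\{1,\dots,K\}$, let $S_y^J$ be the closure of the projection of $S_y$ on the coordinates in $J$. It describes the technology when the inputs outside $J$ are abundant.

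### 4.1. Pairs of unobservables

**Theorem 4:** *Suppose that Assumptions I.1 and I.2 are satisfied, and let $J=\{j,k\}$. Suppose that, for two levels, the sets $S_y^J$ have integrable tails and are not translates of each other. Then the joint distribution of $(\varepsilon_j,\varepsilon_k)$ is identified up to location in $M_0\times\Gamma$.*

*If this condition holds for every pair $J$, then $(s,F)$ is identified up to location in $M_0\times\Gamma^*$, where $\Gamma^*$ is any translation-invariant set that contains $F$ and whose members have distinct collections of bivariate marginals.*

The proof is given in Appendix A. For example, $\Gamma^*$ may be the set of distributions with a Gaussian copula and arbitrary continuous marginals.

### 4.2. The whole joint distribution

To leave the dependence unrestricted, we work in a class of smooth functions. Let $\Delta$ be the closed unit simplex in $R^K$, and define

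$$h_y(u)=\inf\{u\cdot z:z\in S_y\},\qquad u\in\Delta.$$

For $|J|\ge2$, let $\Delta_J$ be the set of $u\in\Delta$ whose positive coordinates are exactly those in $J$. We parametrize $\Delta_J$ by the first $|J|-1$ of these coordinates. For $u\in\Delta_J$, let $A_y(u)$ be minus the Hessian of the restriction of $h_y$ to $\Delta_J$.

The matrix $A_y(u)$ measures how log input ratios respond to factor shares along the isoquant. It is the multivariate version of the absolute value of (3.2), and larger matrices mean easier substitution.

Let $M^+$ be the set of $s\in M$ such that, for every level $y$, the set $S_y$ is convex and $h_y$ is twice continuously differentiable on every $\Delta_J$, with $A_y(u)$ positive definite.

**Assumption I.4:** For every $J$ with $|J|\ge2$ and every $u$ in a dense subset of $\Delta_J$, there are levels $y$ and $y'$ such that $A_y(u)-A_{y'}(u)$ is positive semidefinite and nonzero.

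The levels may depend on $u$. The assumption says that substitution is at least as easy at one level as at another, and strictly easier in some direction. The proof uses only the following weaker condition.

**Assumption I.4':** For every $J$ with $|J|\ge2$ and every $u$ in a dense subset of $\Delta_J$, there is no positive definite or negative definite matrix $B$ such that all the matrices $A_y(u)+B$ are positive definite and $\det(A_y(u)+B)/\det A_y(u)$ is the same at all levels.

**Theorem 5:** *Suppose that Assumption I.1 is satisfied, $s\in M^+$, and $E\|\varepsilon\|^K<\infty$. If Assumption I.4 or I.4' is satisfied, then $(s,F)$ is identified up to location in $M^+\times\Gamma$.*

The proof is given in Appendix A. As an illustration, suppose that the contour sets of $s$ are given by (3.3), with $\rho=\rho(y)$. Then

$$h_y(u)=u\cdot b(y)-\frac1{\rho(y)}\sum_ku_k\log u_k,$$

so $A_y(u)$ is a fixed positive definite matrix divided by $\rho(y)$. If $\rho(y)$ takes two values, Assumption I.4 holds. The one outcome then identifies $s$ within $M^+$, together with the entire $K$-dimensional distribution, provided that it has $K$ moments. If $\rho(y)$ is constant, the Example shows that identification can fail.

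## 5. Estimation

Theorems 1, 2 and 4 hold against all nondecreasing functions. This allows estimation without a bandwidth or a sieve, by the closest empirical distribution principle of Manski (1983).

Let $P_N$ be the empirical distribution of the data $\{Y^i,X^i\}_{i=1}^N$. Let $Q_N(\tilde s,\tilde F)$ be the distribution of $(\tilde s(X+\tilde\varepsilon),X)$ when $X$ is drawn from its empirical distribution and $\tilde\varepsilon$ is drawn independently from $\tilde F$. Let $D$ be a metric for weak convergence. Define $(\hat s_N,\hat F_N)$ to be any pair that minimizes $D(P_N,Q_N(\tilde s,\tilde F))$ over $M_0\times\Gamma_0$ to within $1/N$. We make the following assumptions.

**Assumption C.1:** The observations are i.i.d., and $X$ has a density.

**Assumption C.2:** $F\in\Gamma_0$, where $\Gamma_0$ is a weakly closed set of distributions with mean zero and uniformly bounded second moments.

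**Theorem 6:** *Suppose that Assumptions I.1, I.2, C.1 and C.2 are satisfied, and that $(s,F)$ is identified up to location in $M_0\times\Gamma_0$, as it is under the conditions of Theorem 2. Then, with probability one, $\hat F_N\to F$ weakly and $\hat s_N(z)\to s(z)$ at every continuity point $z$ of $s$. If $s$ is continuous, the convergence is uniform on compact sets.*

The proof is given in Appendix A. We do not derive rates of convergence.

## 6. Summary

We have asked whether one outcome can separate the substitutability of essential inputs from the dependence among their unobservable efficiencies, when the inputs are exogenous and have full support. With two inputs and integrable tails, the answer is complete. The separation is possible for every distribution exactly when the shape of the isoquants changes with output. With more inputs, we gave sufficient conditions, including a curvature condition that leaves the dependence unrestricted within a class of smooth technologies. A necessary and sufficient condition for three or more inputs remains open.

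# Appendix A

For an admissible set $S\subset R^n$, define

$$L_S(\lambda)=\int_Se^{-\lambda\cdot z}\,dz,\qquad\lambda\in(0,\infty)^n.$$

This function is finite, positive and real analytic. By the uniqueness of Laplace transforms, it determines $S$.

**Proof of Theorem 1:** If (i) holds, then $1_{S_y}*(\mu-\tilde\mu)=0$. Since $S_y$ has positive measure, the Lemma in Appendix B implies that $\mu=\tilde\mu$. If (ii) holds, then $(1_{S_y}-1_{\tilde S_y})*\mu=0$ for every level, and the same Lemma gives $\tilde S_y=S_y$. At the other values of $y$, (2.2) shows that both sets are empty or both are $R^K$. Hence (iii) holds. Clearly, (iii) implies (i). Under independence, (ii) follows from Lemma 1. This completes the proof.

The proofs of Theorems 2–4 use three lemmas.

**Lemma 2:** *If $S\subset R^2$ is admissible, there are finite signed measures $m_1$ and $m_2$ such that, in the sense of distributions,*

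$$\partial_1\partial_21_S=\delta_0+\partial_1m_1+\partial_2m_2.$$

**Proof:** Choose $v\in S$, and partition $S$ into

$$v+R^2_+,\qquad S^a=S\cap\{z_2<v_2\},\qquad S^b=S\cap\{z_1<v_1,\ z_2\ge v_2\}.$$

The mixed derivative of the indicator of the first set is $\delta_v$. The nonempty horizontal sections of $S^a$ are half-lines, and they occur only for $b_2(S)\le z_2<v_2$. Hence $\partial_11_{S^a}$ is a finite measure. Likewise, $\partial_21_{S^b}$ is a finite measure. Finally, $\delta_v=\delta_0-v_1\partial_1\ell-v_2\partial_2\ell$, where $\ell$ is the uniform distribution on the segment from $0$ to $v$. This completes the proof.

**Lemma 3:** *Let $S_1,S_2,\tilde S_1,\tilde S_2\subset R^n$ be admissible, and let $\mu$ and $\tilde\mu$ be probability measures such that*

$$1_{S_i}*\mu=1_{\tilde S_i}*\tilde\mu\quad\text{a.e.},\qquad i=1,2.\tag{A.1}$$

*Suppose that $n=2$, or that $\mu$ and $\tilde\mu$ have finite moments of order $n$. Then*

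$$L_{S_1}L_{\tilde S_2}=L_{S_2}L_{\tilde S_1}.\tag{A.2}$$

**Proof:** Suppose first that the moments are finite. Let

$$f=1_{S_1}*1_{\tilde S_2}-1_{S_2}*1_{\tilde S_1}.$$

Each of the two terms vanishes outside a translate of $R^n_+$ and is bounded by a multiple of $(1+\|z\|)^n$. Their convolutions with $\mu*\tilde\mu$ are therefore finite. By Tonelli's Theorem and (A.1), both convolutions equal $(1_{S_1}*\mu)*(1_{S_2}*\mu)$. Hence $f*\mu*\tilde\mu=0$, and the Lemma in Appendix B gives $f=0$ a.e. Taking Laplace transforms yields (A.2).

Now let $n=2$, with no moment condition. Let $k$ be a smooth probability density with compact support. Define $t_i=1_{S_i}*\partial_1\partial_2k$ and $\tilde t_i=1_{\tilde S_i}*\partial_1\partial_2k$. These functions vanish outside a translate of $R^2_+$. By Lemma 2, they are bounded and integrable. By (A.1), $t_i*\mu=\tilde t_i*\tilde\mu$.

The bounded function $f=t_1*\tilde t_2-t_2*\tilde t_1$ thus satisfies $f*\mu*\tilde\mu=0$, and again $f=0$ a.e. The Laplace transforms of $t_i$ and $\tilde t_i$ are $L_{S_i}$ and $L_{\tilde S_i}$ multiplied by the common positive factor $\lambda_1\lambda_2\int e^{-\lambda\cdot z}k(z)\,dz$. This gives (A.2) and completes the proof.

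The next lemma is the main step.

**Lemma 4:** *Let $S_1,S_2,\tilde S_1,\tilde S_2\subset R^2$ be admissible sets that satisfy (A.2), with $b(\tilde S_i)=b(S_i)$. Suppose that $S_1$ and $S_2$ have integrable tails and are not translates of each other. Then $\tilde S_1=S_1$.*

**Proof:** Translating $S_i$ and $\tilde S_i$ by the same vector preserves (A.2), so we may assume that all four corners are $0$. Write $\varphi_i=\varphi_{S_i}$ and $\tilde\varphi_i=\varphi_{\tilde S_i}$. For $p>0$, the vertical section of $S_i$ at $p$ is $[\varphi_i(p),\infty)$. For $q>0$, write the horizontal sections of $S_i$ and $\tilde S_i$ at $q$ as $[\psi_i(q),\infty)$ and $[\tilde\psi_i(q),\infty)$.

*Step 1.* We show that, almost everywhere,

$$\varphi_1+\tilde\varphi_2=\varphi_2+\tilde\varphi_1\qquad\text{and}\qquad\psi_1+\tilde\psi_2=\psi_2+\tilde\psi_1.\tag{A.3}$$

Note that

$$L_{S_i}(\lambda,\tau)=\frac1\tau\int_0^\infty e^{-\lambda p}e^{-\tau\varphi_i(p)}\,dp.\tag{A.4}$$

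Fix $\tau>0$. By (A.2) and the uniqueness of Laplace transforms in $\lambda$,

$$e^{-\tau\varphi_1}*e^{-\tau\tilde\varphi_2}=e^{-\tau\varphi_2}*e^{-\tau\tilde\varphi_1},$$

where the convolutions are on $(0,\infty)$. Both sides are continuous, so the equality holds at every $t>0$. Let $a_i=1-e^{-\tau\varphi_i}$ and $\tilde a_i=1-e^{-\tau\tilde\varphi_i}$. Expanding the products gives

$$\int_0^t(a_1+\tilde a_2-a_2-\tilde a_1)\,dp=(a_1*\tilde a_2)(t)-(a_2*\tilde a_1)(t).\tag{A.5}$$

Split the first convolution at $t/2$. Since the isoquants are nonincreasing and $1-e^{-x}\le x$,

$$0\le(a_1*\tilde a_2)(t)\le\tau\tilde\varphi_2(t/2)\int_0^{t/2}a_1\,dp+\tau\varphi_1(t/2)\int_0^{t/2}\tilde a_2\,dp.$$

By bounded convergence, the two integrals tend to zero as $\tau\to0$. The same argument applies to $a_2*\tilde a_1$. Hence the right side of (A.5) is $o(\tau)$ for each $t>0$.

Take $0<t<t'$, subtract (A.5) at $t$ from (A.5) at $t'$, divide by $\tau$, and let $\tau\to0$. The four isoquants are bounded on $[t,t']$, so

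$$\int_t^{t'}(\varphi_1+\tilde\varphi_2-\varphi_2-\tilde\varphi_1)\,dp=0.$$

This proves the first equality in (A.3). The second follows by interchanging the coordinates. This step has not used the tail condition.

*Step 2.* We show that the unordered pairs $\{\varphi_1(p),\tilde\varphi_2(p)\}$ and $\{\varphi_2(p),\tilde\varphi_1(p)\}$ coincide for almost every $p$. Define

$$g=\tfrac12(\varphi_1+\tilde\varphi_2),\qquad\alpha=\tfrac12|\varphi_1-\tilde\varphi_2|,\qquad\beta=\tfrac12|\varphi_2-\tilde\varphi_1|.$$

The function $g$ is nonincreasing. By (A.3), the two pairs are $\{g\pm\alpha\}$ and $\{g\pm\beta\}$, so we must show that $\alpha=\beta$ a.e. Within the open positive quadrant, consider the symmetric differences

$$U=(S_1\cap\tilde S_2)\,\triangle\,(S_2\cap\tilde S_1),\qquad V=(S_1\cup\tilde S_2)\,\triangle\,(S_2\cup\tilde S_1).$$

For almost every $p$, the vertical section of $U$ is the interval between $g+\alpha$ and $g+\beta$. That of $V$ is the interval between $g-\alpha$ and $g-\beta$. Both have length $|\alpha-\beta|$. The same reasoning, with the second equality in (A.3), shows that the horizontal sections of $U$ and $V$ have equal lengths for almost every $q$. Moreover, up to null sets,

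$$U\subset\{q\ge g(p)\},\qquad V\subset\{q\le g(p)\}.\tag{A.6}$$

Let $|\cdot|$ denote area, and fix $t>0$. By (A.3),

$$|\alpha-\beta|\le\tfrac12\big|(\varphi_1-\varphi_2)+(\tilde\varphi_1-\tilde\varphi_2)\big|=|\varphi_1-\varphi_2|\quad\text{a.e.}$$

Since $S_1$ and $S_2$ have integrable tails, $|U\cap\{p>t\}|<\infty$. We now have

$$|U\cap\{p>t\}|=|V\cap\{p>t\}|\le|V\cap\{q\le g(t)\}|=|U\cap\{q<g(t)\}|=|U\cap\{p>t,\ q<g(t)\}|.$$

The first equality uses the vertical sections and the second uses the horizontal sections. The inequality and the last equality use (A.6) and the monotonicity of $g$. Because the left side is finite, it follows that

$$|U\cap\{p>t,\ q\ge g(t)\}|=0\qquad\text{for every }t>0.$$

If $q>g(p)$ and $g$ is continuous at $p$, then $q\ge g(t)$ for some rational $t\in(0,p)$. The graph of $g$ and the countably many vertical lines through its discontinuities are null sets. By (A.6), therefore, $|U|=0$. Hence $\alpha=\beta$ a.e.

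*Step 3.* By Step 2 and (A.4), $L_{S_1}+L_{\tilde S_2}=L_{S_2}+L_{\tilde S_1}$. Together with (A.2), this gives

$$(L_{S_1}-L_{S_2})(L_{S_1}-L_{\tilde S_1})=L_{S_1}^2-L_{S_1}(L_{S_1}+L_{\tilde S_2})+L_{S_1}L_{\tilde S_2}=0.$$

Both factors on the left are real analytic on a connected open set. The first is not identically zero, because $S_1\ne S_2$. Hence the second is identically zero, and $\tilde S_1=S_1$. This completes the proof.

**Proof of Theorem 2:** Let $(\tilde s,\tilde F)\in M_0\times\Gamma$ satisfy (2.2). By Lemma 1, after a translation, its contour sets are admissible and have the same corners as those of $s$. Let $y_1$ and $y_2$ be levels at which the shapes of $s$ differ. Lemmas 3 and 4 give $\tilde S_{y_1}=S_{y_1}$. Theorem 1 then gives $(\tilde s,\tilde F)=(s,F)$. This completes the proof.

**Proof of Theorem 3:** Write $S_y=S+b(y)$. Suppose that $\tilde s$ is observationally equivalent to $s$. By Lemma 1, it has the same levels. By Lemma 3, $L_{\tilde S_y}/L_{S_y}$ does not depend on $y$. This ratio equals $L_{\tilde S_y-b(y)}/L_S$, so $\tilde S_y-b(y)$ does not depend on $y$. This is (3.1).

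For the converse, it suffices to find smooth, positive probability densities $f$ and $\tilde f$ such that

$$1_S*f=1_{\tilde S}*\tilde f.\tag{A.7}$$

Indeed, take $f$ and $\tilde f$ as the densities of $-\varepsilon$ and $-\tilde\varepsilon$. Translating (A.7) by $b(y)$ gives (2.2) at every level. Below all the levels, both contour sets are $R^2$. Above all the levels, both are empty.

Let $m_1,m_2$ and $\tilde m_1,\tilde m_2$ be the measures that Lemma 2 assigns to $S$ and $\tilde S$. For $g$ in the Sobolev space $W^{1,1}(R^2)$, define

$$Tg=g+m_1*\partial_1g+m_2*\partial_2g,$$

and define $\tilde Tg$ in the same way. We claim that

$$1_S*g=1_{R^2_+}*Tg.\tag{A.8}$$

If $g$ is smooth with compact support, then $1_S*g$ is smooth, vanishes outside a translate of $R^2_+$, and has mixed derivative $Tg$. Integrating twice gives (A.8). Both sides are continuous maps from $W^{1,1}$ to the bounded continuous functions, so (A.8) holds on all of $W^{1,1}$.

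Let $m=|m_1|+|m_2|+|\tilde m_1|+|\tilde m_2|$, and choose $\eta>0$ with $2\eta\,m(R^2)<1$. Let $k(z)=\exp(-\eta\sqrt{1+\|z\|^2})$. All derivatives of $k$ are bounded and integrable, and $|\partial_jk|\le\eta k$. Define

$$\nu=C\sum_{i=0}^\infty(2\eta m)^{*i}*k,$$

where $C$ makes $\nu$ a probability density. Then $\nu$ is smooth and positive, with bounded and integrable derivatives. It satisfies $|\partial_j\nu|\le\eta\nu$ and $2\eta\,m*\nu\le\nu$. Consequently,

$$T\nu\ge\nu-\eta\,m*\nu\ge\nu/2>0,$$

and the same holds for $\tilde T\nu$. Both functions integrate to one, because the derivatives of $\nu$ integrate to zero. Set $f=\tilde T\nu$ and $\tilde f=T\nu$. Since $T$ and $\tilde T$ commute, (A.8) and its analogue for $\tilde S$ give

$$1_S*f=1_{R_+^2}*T\tilde T\nu=1_{\tilde S}*\tilde f.$$

Finally, let $\tilde s(z)=\max\{s(z),\,s(z_1+1,z_2-1)\}$. This function belongs to $M$ and satisfies (3.1) with $\tilde S=S\cup(S+(-1,1))$. The corner of $\tilde S$ is $(-1,0)$, and $\varphi_{\tilde S}=\varphi_S+1$ on $(0,1)$. Hence $\tilde S$ is not a translate of $S$. This completes the proof.

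**Proof of Theorem 4:** Let $(\tilde s,\tilde F)$ satisfy (2.2), with $c=0$. For any $J$, let the coordinates of $x$ outside $J$ tend to infinity in (2.2). Monotone convergence gives the same equation for the projections of the contour sets and the marginals $\mu_J$ and $\tilde\mu_J$. The boundary of an increasing set meets each line parallel to $\mathbf 1$ at most once, so it is a null set. We may therefore take closures, and obtain

$$1_{S_y^J}*\mu_J=1_{\tilde S_y^J}*\tilde\mu_J\quad\text{a.e.}\tag{A.9}$$

The sets $S_y^J$ and $\tilde S_y^J$ are admissible and have the same corner.

For $J=\{j,k\}$, Lemmas 3 and 4 give $\tilde S_y^J=S_y^J$ at one level. By (A.9) and the Lemma in Appendix B, $\tilde\mu_J=\mu_J$. If this holds for all pairs and $\tilde F\in\Gamma^*$, then $\tilde F=F$, and Theorem 1 gives $\tilde s=s$. This completes the proof.

For Theorem 5, we need a form of Laplace's approximation.

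**Lemma 5:** *Let $S\subset R^n$ be admissible and convex. Suppose that $h(u)=\inf_{z\in S}u\cdot z$ is twice continuously differentiable on the open simplex, and that minus its Hessian, $A(u)$, is positive definite. Then, for $u$ in the open simplex, as $\tau\to\infty$,*

$$\tau^{(n+1)/2}e^{\tau h(u)}L_S(\tau u)\to(2\pi)^{(n-1)/2}\sqrt{\det A(u)}.$$

**Proof:** Let $p=(u_1,\dots,u_{n-1})$, and regard $h$ as a function of $p$, equal to $-\infty$ outside the simplex. Change variables to $w_i=z_i-z_n$, for $i<n$, and $t=z_n$. The Jacobian is one, and $u\cdot z=p\cdot w+t$. In these variables, $S=\{t\ge\chi(w)\}$ for a finite convex function $\chi$. Thus

$$L_S(\tau u)=\frac1\tau\int e^{-\tau(\chi(w)+p\cdot w)}\,dw.$$

By convex duality, $\chi(w)=\sup_{p'}[h(p')-p'\cdot w]$. Substituting $w=\nabla h(p)+v/\sqrt\tau$ and $p'=p-q/\sqrt\tau$, we get

$$\tau[\chi(w)+p\cdot w-h(p)]=\sup_q[q\cdot v-k_\tau(q)]\equiv g_\tau(v),$$

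where

$$k_\tau(q)=-\tau\big[h(p-q/\sqrt\tau)-h(p)+\nabla h(p)\cdot q/\sqrt\tau\big].$$

The convex functions $k_\tau$ converge to $\frac12q\cdot A(u)q$ uniformly on compact sets. Since $A(u)$ is positive definite, convexity keeps the maximizers in a bounded set for each $v$. Hence $g_\tau(v)\to\frac12v\cdot A(u)^{-1}v$. Restricting the supremum to $\|q\|\le1$ shows that $g_\tau(v)\ge\|v\|-C$ for large $\tau$. The expression in the Lemma equals $\int e^{-g_\tau(v)}dv$, so the result follows by dominated convergence. This completes the proof.

**Proof of Theorem 5:** We first show that Assumption I.4 implies I.4'. Let $B=\pm C^2$, with $C$ positive definite, and suppose that all the matrices $A_y+B$ are positive definite. Then

$$\det(A_y+B)/\det A_y=\det(I\pm CA_y^{-1}C),$$

and the matrix on the right is positive definite. If $A_y-A_{y'}$ is positive semidefinite and nonzero, so is $A_{y'}^{-1}-A_y^{-1}$. The matrices on the right at $y$ and $y'$ then differ by a nonzero semidefinite matrix, so their determinants differ.

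Now suppose that Assumption I.4' holds. Let $(\tilde s,\tilde F)\in M^+\times\Gamma$ satisfy (2.2), with $c=0$. By Lemma 1, $\tilde F$ also has finite moments of order $K$. By (A.9) and Lemma 3, $L_{\tilde S_y^J}/L_{S_y^J}$ does not depend on $y$, for each $J$ with $|J|\ge2$.

The function $h$ of Lemma 5 for the set $S_y^J$ is the restriction of $h_y$ to $\Delta_J$. Comparing first the exponential rates and then the constants in that Lemma, we find that, for every $u\in\Delta_J$,

$$d(u)\equiv\tilde h_y(u)-h_y(u)\quad\text{and}\quad\frac{\det\tilde A_y(u)}{\det A_y(u)}\quad\text{do not depend on }y.\tag{A.10}$$

At the $k$th vertex of $\Delta$, $\tilde h_y-h_y=\tilde b_k(y)-b_k(y)=0$. The functions $h_y$ and $\tilde h_y$ are finite, concave and upper semicontinuous on a simplex, and such functions are continuous (Rockafellar (1970), Theorem 10.2). Hence $d$ is continuous on $\Delta$.

Suppose that $d$ is not identically zero. Choose a minimal $J$ such that $d$ is not identically zero on $\Delta_J$. Then $|J|\ge2$, and $d$ vanishes on the relative boundary of $\Delta_J$. Let $p$ denote the coordinates on $\Delta_J$, and let $B(u)$ be minus the Hessian of $d$, so that $\tilde A_y(u)=A_y(u)+B(u)$.

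If $d$ takes a positive value on $\Delta_J$, then, for small $\eta>0$, the maximum of $d+\eta\|p\|^2$ over the closure of $\Delta_J$ is attained in $\Delta_J$. At that point, $B-2\eta I$ is positive semidefinite. If $d$ takes a negative value, the same argument applied to $-d$ gives a point at which $B$ is negative definite. In either case, by continuity, $B(u)$ is definite on a nonempty open subset of $\Delta_J$. Together with (A.10), this contradicts Assumption I.4'.

Hence $\tilde h_y=h_y$. A closed, convex, increasing set is the intersection of the half-spaces $\{u\cdot z\ge h(u)\}$ over $u\in\Delta$, so $\tilde S_y=S_y$. Theorem 1 then gives $(\tilde s,\tilde F)=(s,F)$. This completes the proof.

**Proof of Theorem 6:** Let $P$ be the distribution of $(Y,X)$. We work on the event, of probability one, on which $P_N\to P$ weakly.

We use two facts. First, a nondecreasing function from $R^K$ to $[-\infty,\infty]$ is continuous almost everywhere, because it has countably many discontinuity points on each line parallel to $\mathbf 1$. Second, suppose that $Z_N\to Z$ in distribution, and that $g_N(z_N)\to g(z)$ whenever $z_N\to z$ and $z$ lies in a set that contains $Z$ with probability one. Then $g_N(Z_N)\to g(Z)$ in distribution (van der Vaart and Wellner (1996), Theorem 1.11.1).

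Since $X+\varepsilon$ has a density, these facts give $Q_N(s,F)\to P$. By the definition of the estimator, $Q_N(\hat s_N,\hat F_N)\to P$.

The set $\Gamma_0$ is weakly compact. Every subsequence therefore has a further subsequence along which $\hat F_N\to F^*\in\Gamma_0$ and $\hat s_N(q)$ converges in $[-\infty,\infty]$ at each rational vector $q$. Let $s^*(z)$ be the infimum of these limits over the rational $q$ that exceed $z$ in every coordinate. The function $s^*$ is nondecreasing and upper semicontinuous. By monotonicity,

$$\hat s_N(z_N)\to s^*(z)\quad\text{whenever }z_N\to z\text{ and }s^*\text{ is continuous at }z.\tag{A.11}$$

Let $\varepsilon^*$ have distribution $F^*$ and be independent of $X$. By the two facts above, $(s^*(X+\varepsilon^*),X)$ has distribution $P$. Since $X+\varepsilon^*$ has full support and $Y$ is finite and nondegenerate, the monotone function $s^*$ is finite and nonconstant. Thus $s^*\in M_0$.

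By identification, $(s^*,F^*)$ is a translate of $(s,F)$. Both distributions have mean zero, so the two pairs are equal. Since the original subsequence was arbitrary, $\hat F_N\to F$, and (A.11) holds along the whole sequence with $s^*=s$. When $s$ is continuous, (A.11) is equivalent to uniform convergence on compact sets. This completes the proof.

# Appendix B

The Lemma below combines Wiener's local inversion argument with the following classical uniqueness theorem. Neither is new.

*A function of at most polynomial growth that vanishes outside a translate of $R^n_+$, and whose distributional Fourier transform vanishes on a nonempty open set, is zero almost everywhere.*

The theorem holds because the Fourier transform is the boundary value of the Fourier–Laplace transform, which is holomorphic in a tube over an open orthant. Such a holomorphic function is zero if its boundary value vanishes on an open set (Streater and Wightman (1964), Theorem 2-17).

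**LEMMA:** *Let $f$ be a measurable function on $R^n$ that vanishes outside a translate of $R^n_+$ and satisfies $|f(z)|\le C(1+\|z\|)^p$ for some $p\ge0$. Let $\nu$ be a nonzero finite signed measure with $\int\|z\|^p\,d|\nu|<\infty$. If $f*\nu=0$ a.e., then $f=0$ a.e.*

**PROOF:** Hats denote Fourier transforms. Choose $\xi$ with $\hat\nu(\xi)\ne0$. After multiplying $f$ and $\nu$ by $e^{-i\xi\cdot z}$ and rescaling, we may assume that $\nu$ is a complex measure with total mass one.

For $0<\delta\le1$, the norm $\|g\|_{(\delta)}=\int|g(z)|(1+\delta\|z\|)^p\,dz$ is submultiplicative under convolution. Let $\omega$ be a Schwartz function with $\hat\omega=1$ near $0$. Let $\omega_\delta(z)=\delta^n\omega(\delta z)$ and $r=\omega_\delta-\nu*\omega_\delta$. Then

$$\|r\|_{(\delta)}\le\int\|\omega-\omega(\cdot-\delta e)\|_{(1)}\,d|\nu|(e).$$

The integrand is bounded by a multiple of $(1+\|e\|)^p$ and tends to zero with $\delta$. We can therefore fix $\delta$ so that $\|r\|_{(\delta)}<1$.

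Let $\chi$ be a Schwartz function such that $\hat\chi(0)\ne0$ and $\hat\omega_\delta=1$ on the support of $\hat\chi$. The series $k=\sum_{j\ge0}r^{*j}*\chi$ converges in $\|\cdot\|_{(\delta)}$. On the support of $\hat\chi$, we have $1-\hat r=\hat\nu$, and so $\nu*k=\chi$. By Fubini's Theorem, $f*\chi=(f*\nu)*k=0$. Hence $\hat f$ vanishes near $0$, and the uniqueness theorem gives $f=0$ a.e. This completes the proof.
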